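\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\CONGEST}{\ensuremath{\mathsf{CONGEST}}\xspace}
\DeclareMathOperator{\poly}{poly}

\title{Deterministic Distributed List Coloring by Halving Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that $(\mathit{degree}+1)$-list coloring with a color
space of size $\poly(n)$ can be solved deterministically in
$O(D\cdot\log n\cdot\log^2\Delta)$ \CONGEST rounds on a connected $n$-node
graph of diameter $D$ and maximum degree $\Delta$. This contains the main
theorem of Bamberger, Kuhn, and Maus [PODC 2020] and removes its dependence on
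the size of the color space. Each node repeatedly halves its own sorted list
and tells its neighbors only an interval that contains what is left. The proof
has no biased coins, rounding errors, hash families, or independent set
computations. Its only subroutines are a BFS tree and Linial's coloring.

If one step is instead implemented with the defective coloring algorithm of
Ghaffari and Kuhn [FOCS 2021], the same argument gives
$O(\log n\cdot\log^2\Delta)$ rounds, regardless of the diameter. Their
\CONGEST coloring algorithm has this running time for color spaces of size
$\poly(\Delta)$; ours has it for color spaces of size $\poly(n)$.
\end{abstract}

\section{Introduction}

In the \CONGEST model~\cite{Pel00}, the $n$ nodes of a graph $G=(V,E)$ have
distinct $O(\log n)$-bit identifiers and compute in synchronous rounds. A round
allows one message of $O(\log n)$ bits in each direction of each edge. We write
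$D$ for the diameter and $\Delta$ for the maximum degree. We assume
$\Delta\ge2$, since coloring is trivial otherwise. Logarithms are binary.

\paragraph{Distributed List Coloring.}
In the \emph{$(\mathit{degree}+1)$-list coloring problem}, node $v$ holds a
list $L(v)\subseteq[C]:=\{0,\dots,C-1\}$ with $|L(v)|\ge\deg(v)+1$. It must
output a color from its list that none of its neighbors outputs. As usual,
$C\le\poly(n)$, so that a color fits into $O(1)$ messages. A whole list need
not fit, and this is the main difficulty of the problem in \CONGEST.
Bamberger, Kuhn, and Maus~\cite[Theorem~1.1]{BKM20} gave a deterministic
algorithm with running time
\begin{equation}\label{eq:bkm}
O\bigl(D\cdot\log n\cdot\log C\cdot(\log\Delta+\log\log C)\bigr).
\end{equation}
Together with the network decomposition of Rozho\v{n} and
Ghaffari~\cite{RG20}, it yielded the first deterministic polylogarithmic-time
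algorithm for the problem in this model, with $O(\log^8 n)$ rounds.

\subsection{Our Contributions}

Our main contribution is a simple proof of the following theorem.

\begin{theorem}\label{thm:main}
On connected graphs and for every $C\le\poly(n)$, the
$(\mathit{degree}+1)$-list coloring problem has a deterministic \CONGEST
algorithm with running time $O(D\cdot\log n\cdot\log^2\Delta)$.
\end{theorem}

Every instance has $C\ge\Delta+1$, so Theorem~\ref{thm:main}
implies~\eqref{eq:bkm} for all values of the parameters. The whole proof is in
Section~\ref{sec:diameter}. It uses two classical subroutines, both of which
are also used in~\cite{BKM20}. The first elects a root and builds a BFS tree in
$O(D)$ rounds~\cite{Pel90,Pel00}. The second is Linial's algorithm, which
properly colors $G$ with $O(\Delta^2)$ colors in $O(\log^*n)$
rounds~\cite{Lin92}.

Only one step of the coloring procedure communicates globally. In
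Section~\ref{sec:local} we replace that step by a local one, at the price of
citing a defective coloring algorithm from~\cite{GK21}.

\begin{theorem}\label{thm:local}
If the nodes know $n$, $\Delta$, and $C\le\poly(n)$, the
$(\mathit{degree}+1)$-list coloring problem has a deterministic \CONGEST
algorithm with running time $O(\log n\cdot\log^2\Delta)$.
\end{theorem}

This covers the $O(\log^8n)$ bound of~\cite{BKM20} as well. The proof of
Theorem~\ref{thm:main} does not depend on Theorem~\ref{thm:local}. We do not
treat the congested clique and MPC results of~\cite{BKM20}.

\subsection{Related Work}

\paragraph{Earlier Proofs:}
The algorithm of~\cite{BKM20}, inspired by~\cite{Kuh20}, splits the color space
in the same way at all nodes, one bit of the color at a time. Such a split cuts
a list into unequal parts, so the nodes choose between the parts with biased
coins. The proof rounds the biases, bounds the effect of the rounding on a
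potential, and generates the coins from a pairwise independent hash family. It
then fixes the seed by conditional expectations, as in~\cite{CPS17}, and
resolves the remaining conflicts with a maximal independent set (MIS).

Ghaffari and Kuhn~\cite[Theorem~4.2]{GK21} achieve $O(\log^2C\cdot\log n)$
rounds. This also implies~\eqref{eq:bkm}, since $D\log\Delta=\Omega(\log n)$.
They keep the common splitting of the color space and the final MIS. They make
the biased choices by gradually rounding a fractional labeling, using a
weighted defective coloring in each rounding step. Faour et
al.~\cite{FGGKR23} extend this rounding method to general pairwise objectives.
Our proof of Theorem~\ref{thm:main} needs none of this machinery.

The dependence on $C$ is an obstacle in applications, where it has been handled
by first reducing the color space~\cite{HNT22}. A recent
overview~\cite[Section~1]{FK26} states the deterministic
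$O(\log n\cdot\log^2\Delta)$ bound for $C\le\poly(\Delta)$. We are not aware of
an earlier proof of it for all $C\le\poly(n)$.

\paragraph{Ideas That We Reuse:}
The outline of our algorithm is that of Luby's parallel coloring
algorithm~\cite{Lub93}: pad each list to a power of two, choose a position in
it one bit at a time, and track the colors tried minus the conflicts. A
potential of this form is also central in~\cite{FGGKR23}.
Lemma~\ref{lem:signs} is the solution of Luby's bit pair benefit problem due to
Luby and Han~\cite{Lub93,Han95}, written without a seed; see Hutton and
Melrod~\cite[Section~3]{HM26} for a recent account. The rule of taking a color
outside succinctly described sets announced by the neighbors appears in
Barenboim's algorithm~\cite{Bar16}. Section~\ref{sec:local} uses the scheduling
by defective colors from~\cite{GK21}. What we add is the use of intervals,
which makes Luby's outline work with small messages.

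\subsection{Our Proof in a Nutshell}

If every node halves \emph{its own} list, the two halves have equal weight and
no bias arises. The trouble is that evaluating a choice seems to require the
intersections of neighboring lists, which are too expensive to compute.

We therefore split each list in sorted order, so that what remains of it lies
in an interval. The neighbors regard \emph{every} color of this interval as
taken, whether or not it belongs to the list. An interval fits into $O(1)$
messages. The resulting overestimate of the conflicts is affordable, because
the standard bound on conflicts already allows a neighbor to compete for all of
a node's colors. Moreover, since an interval is the disjoint union of its two
parts, the estimate is preserved exactly on average over the two choices. It
remains to find choices that are at least as good as the average, and
$O(\log\Delta)$ global sums suffice for that.

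\section{List Coloring in Diameter Time}\label{sec:diameter}

We begin by building a BFS tree of $G$, over which the nodes can learn any
global parameters they need in $O(D)$ rounds. We also run Linial's algorithm
once. It gives each node a \emph{label} $\psi(v)\in\{0,1\}^b$ with
$b=O(\log\Delta)$, such that neighbors have different labels.

\begin{lemma}\label{lem:fraction}
Let $U\subseteq V$, and suppose that each $v\in U$ has a list
$L(v)\subseteq[C]$ with more colors than $v$ has neighbors in $U$. Given the
tree and the labels, at least $|U|/8$ nodes of $U$ can be properly colored from
their lists, deterministically, in $O(D\log^2\Delta)$ rounds.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:fraction} repeatedly to the set $U$ of uncolored nodes.
After each application, the uncolored nodes delete from their lists the colors
that their neighbors have just taken. A node loses at least as many uncolored
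neighbors as colors, so the hypothesis of the lemma continues to hold. No node
is left after $\lfloor\log_{8/7}n\rfloor+1$ applications. The
$O(D+\log^*n)$ rounds of preprocessing are within the claimed bound.
\end{proof}

\begin{remark}
On a disconnected graph, the algorithm runs in each component, and $D$ is the
largest diameter of a component. If only a subgraph of the network is to be
colored, the same proof applies with the degrees and $\Delta$ measured in the
subgraph; only the tree uses other edges.
\end{remark}

The rest of this section proves Lemma~\ref{lem:fraction}. From now on, $N(v)$
is the set of neighbors of $v$ in $U$, and sums over nodes range over $U$
unless stated otherwise. Each node discards surplus colors, so that
$|L(v)|=|N(v)|+1$. Put $k:=\lceil\log(\Delta+1)\rceil+1$.

\paragraph{Intervals and the Potential:}
Node $v$ maintains a possibly empty interval $I_v\subseteq[C]$ and a weight
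$w_v\in\{1,\frac12,\dots,2^{-k}\}$, subject to the invariant
\begin{equation}\label{eq:inv}
w_v\cdot|L(v)\cap I_v|\le1 .
\end{equation}
Initially $I_v=[C]$, and $w_v$ is the power of two with
$\frac14<w_v|L(v)|\le\frac12$. Let $p_v(c):=w_v$ for $c\in I_v$ and $p_v(c):=0$
otherwise. Note that $p_v$ is positive on all of $I_v$, including the colors
outside $L(v)$. Our potential is
\begin{equation}\label{eq:pot}
\Phi:=\sum_{v}\ \sum_{c\in L(v)}p_v(c)\Bigl(1-\sum_{u\in N(v)}p_u(c)\Bigr).
\end{equation}

\begin{lemma}\label{lem:ends}
Initially, $\Phi\ge|U|/8$. Once all weights equal $1$, at least $\Phi$ nodes
can be properly colored from their lists in $O(1)$ rounds.
\end{lemma}

\begin{proof}
Initially, $w_v|L(v)|\le\frac12$ and $|N(u)|\le|L(u)|$ give
\[
\Phi=\sum_v w_v|L(v)|\Bigl(1-\sum_{u\in N(v)}w_u\Bigr)
\ \ge\ \sum_v w_v|L(v)|-\frac12\sum_u w_u|N(u)|
\ \ge\ \frac12\sum_v w_v|L(v)|\ \ge\ \frac{|U|}{8}.
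\]
Now let all weights be $1$. By~\eqref{eq:inv}, $L(v)\cap I_v$ contains at most
one color. Node $v$ takes this color if it exists and lies in no $I_u$ with
$u\in N(v)$. The coloring is proper, because a colored neighbor $u$ has its
color in $I_u$. The term of $v$ in~\eqref{eq:pot} is $1$ if $v$ takes a color,
and at most $0$ otherwise.
\end{proof}

Our task is thus to raise all weights to $1$ without decreasing $\Phi$.

\subsection{Halving the Intervals}

In a \emph{halving step}, every node $v\in U$ chooses a sign $x_v\in\{-1,+1\}$
and acts as follows.
\begin{itemize}
\item If $w_v<1$, then $1/(2w_v)$ is an integer. By~\eqref{eq:inv}, node $v$
can cut $I_v$ into two disjoint, possibly empty intervals $I_v^-$ and $I_v^+$,
each containing at most $1/(2w_v)$ colors of $L(v)$. It fixes this cut before
the signs are chosen. It then keeps the part named by $x_v$ and doubles $w_v$.
\item If $w_v=1$, node $v$ changes nothing.
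\end{itemize}
A halving step preserves~\eqref{eq:inv}, and after $k$ steps all weights are
$1$. Call a polynomial \emph{local to $v$} if it is a linear combination of
$x_v$ and of the monomials $x_u$ and $x_ux_v$ with $u\in N(v)$. In particular,
it has no constant term.

\begin{lemma}\label{lem:step}
A halving step with signs $x$ changes $\Phi$ by $\sum_vP_v(x)$, where $P_v$ is
local to $v$ and $4^kP_v$ has integer coefficients of $O(\log\Delta)$ bits.
Before the signs are chosen, every node $v$ can learn $P_v$ in $O(1)$ rounds.
\end{lemma}

\begin{proof}
If $w_v<1$, let $h_v$ be the function that is $w_v$ on $I_v^+$, $-w_v$ on
$I_v^-$, and $0$ elsewhere. If $w_v=1$, let $h_v:=0$. In both cases the step
replaces $p_v$ by $p_v+x_vh_v$. Substituting this into~\eqref{eq:pot}, the term
of $v$ changes by
\begin{equation}\label{eq:poly}
P_v(x)=\sum_{c\in L(v)}\Bigl[x_vh_v(c)\Bigl(1-\sum_{u\in N(v)}p_u(c)\Bigr)
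-\sum_{u\in N(v)}x_uh_u(c)\bigl(p_v(c)+x_vh_v(c)\bigr)\Bigr].
\end{equation}
This polynomial is local to $v$. Its coefficients are multiples of $4^{-k}$ of
absolute value at most $(\Delta+1)^2$. The only list that occurs in it is
$L(v)$. Hence $v$ can compute $P_v$ once each neighbor $u$ has sent $w_u$, the
endpoints of $I_u$, and its cut point.
\end{proof}

\subsection{Choosing the Halves}

\begin{lemma}\label{lem:signs}
Suppose that each $v\in U$ knows a polynomial $P_v$ that is local to $v$ and
has integer coefficients of $O(\log n)$ bits. Given the tree and the labels,
signs $x$ with $\sum_vP_v(x)\ge0$ can be found deterministically in $O(Db)$
rounds.
\end{lemma}

\begin{proof}
Append the bit $1$ to every label, in position $b+1$. The \emph{level} of a
monomial $x_ux_v$ is the last position in which the labels of the neighbors $u$
and $v$ differ. The level of a monomial $x_v$ is $b+1$. Write
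$\sum_vP_v=Q_1+\dots+Q_{b+1}$, where $Q_j$ collects the terms of level $j$.

Let \emph{flip $j$} negate the sign of every node whose label has a $1$ in
position $j$. It negates exactly one variable in each monomial of level $j$, so
it negates $Q_j$. It negates both variables or neither in each monomial of
lower level, so it leaves $Q_1,\dots,Q_{j-1}$ unchanged. Start with all signs
equal to $+1$, and for $j=1,\dots,b+1$ in turn, perform flip $j$ if $Q_j(x)<0$.
At the end, $Q_j(x)\ge0$ for every $j$.

To evaluate $Q_j(x)$, neighbors exchange their labels and current signs, each
node $v$ evaluates the level-$j$ terms of $P_v$, and these values are added up
along the tree. All partial sums have $O(\log n)$ bits. The root then announces
whether to flip. This takes $O(D)$ rounds for each $j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fraction}]
Perform $k$ halving steps. In each of them, choose the signs by applying
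Lemma~\ref{lem:signs} to the polynomials $4^kP_v$ of Lemma~\ref{lem:step}. Then
$\Phi$ never decreases, and all weights end at $1$. By Lemma~\ref{lem:ends}, at
least $|U|/8$ nodes get colored. The running time is
$O(k\cdot Db)=O(D\log^2\Delta)$.
\end{proof}

\section{List Coloring Independent of the Diameter}\label{sec:local}

The coloring procedure uses the tree only to choose the signs. They can be
chosen locally if we accept a small loss in $\Phi$. For this we use the
following result, which is the case $\delta=1$ of the cited lemma.

\begin{lemma}[{\cite[Lemma~2.3]{GK21}}]\label{lem:defective}
Consider a graph with a proper $q$-coloring and nonnegative edge weights, each
known to both endpoints. For every integer $K\ge1$, the nodes can be
partitioned into $K$ classes such that the edges inside classes carry at most a
$2/K$ fraction of the total weight. The algorithm is deterministic, takes
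$O(K+\log^*q)$ rounds, and uses messages of $O(\log q)$ bits.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We run the algorithm of Section~\ref{sec:diameter} without the tree and change
only the choice of signs. Consider a halving step that starts with $\Phi\ge0$.
Collect like terms to write
\[
\sum_vP_v(x)=\sum_va_vx_v+\sum_{\{u,v\}\in E(G[U])}a_{uv}x_ux_v .
\]
After neighbors exchange the relevant coefficients, node $v$ knows $a_v$ and
all $a_{uv}$ with $u\in N(v)$. Since $|h_v|\le p_v$ pointwise, we obtain from
\eqref{eq:poly}, \eqref{eq:pot}, and \eqref{eq:inv} that
\[
\sum_{\{u,v\}\in E(G[U])}|a_{uv}|
\ \le\ \sum_v\sum_{c\in L(v)}\sum_{u\in N(v)}p_v(c)p_u(c)
\ =\ \sum_vw_v|L(v)\cap I_v|-\Phi\ \le\ |U| .
\]
Apply Lemma~\ref{lem:defective} to $G[U]$ with the weights $|a_{uv}|$, the
coloring $\psi$, and $K=32k$. The edges inside classes then have total weight
at most $|U|/(16k)$. Process the classes in order, one per round. In its round,
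node $v$ chooses and announces a sign $x_v$ with
\[
x_v\Bigl(a_v+\sum_{u\in N(v)\text{ in an earlier class}}a_{uv}x_u\Bigr)\ge0 .
\]
Summed over $v$, the left-hand sides contain every term of $\sum_vP_v(x)$
exactly once, except for the terms of edges inside classes. Hence the step
decreases $\Phi$ by at most $|U|/(16k)$.

Initially $\Phi\ge|U|/8$. By induction, $\Phi\ge|U|/8-t|U|/(16k)\ge|U|/16$
after $t\le k$ steps, which also justifies the assumption $\Phi\ge0$. By
Lemma~\ref{lem:ends}, at least $|U|/16$ nodes get colored after the $k$ steps.
Each step takes $O(k+\log^*\Delta)=O(\log\Delta)$ rounds. As in the proof of
Theorem~\ref{thm:main}, $O(\log n)$ repetitions color the graph, for a total of
$O(\log n\cdot\log^2\Delta)$ rounds.
\end{proof}

\end{document}
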